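# When Is Generalized Laplace Inference about a Break Date Bet-Proof?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Highest Quasi-posterior Density sets of Casini and Perron (2022) are bet-proof if the magnitude of the break is unknown. Let $\gamma$ be the smoothing parameter, normalized so that $\gamma=1$ gives the Gaussian profile likelihood. With one breaking coefficient and a non-random prior, the set is bet-proof in finite samples if and only if $\gamma\le 2/(1+\rho)$, where $\rho$ is the largest absolute partial correlation between two break regressors. In the weak-break limit experiment with $q$ breaking coefficients, it is bet-proof if and only if $\gamma<1$, or $\gamma=1$ and $q=1$. This dependence on dimension follows from a necessary and sufficient condition for mixtures over $\gamma$. With a prior centered at the least-squares estimate, no $\gamma$ is bet-proof in either setting.

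**Keywords:** Bet-Proof, Break Date, Change-point, Highest Density Region, Quasi-Bayes, Stein Effect.

## 1 Introduction

For the change-point regression of Bai (1997) and Bai and Perron (1998), we study the Generalized Laplace (GL) confidence sets of Casini and Perron (2022), henceforth CP. The GL method multiplies the least-squares (LS) criterion by a smoothing parameter, exponentiates it, weights it by a prior, and reports the Highest Quasi-posterior Density (HQPD) region. Its main theoretical support is bet-proofness in the sense of Buehler (1959). An inspector who sees the data, and may bet against the set at the nominal odds, should be unable to make an expected profit at every parameter value.

CP (Proposition 6.1) give an asymptotic argument for a Gaussian mean shift of known size, and they expect the general case to be similar. Their proof uses a non-random prior and the smoothing parameter that turns the criterion into a log-likelihood, which we call $\gamma=1$. In practice the size of the break is unknown, and the user chooses $\gamma$ and the prior. We ask which choices are bet-proof.

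With one breaking coefficient, the finite-sample answer is an explicit critical value of $\gamma$. For a shift in mean and an odd sample size $T$, it is exactly $1+1/T$. In the limit experiment the critical value is $1$, and what happens there depends on dimension: the set is bet-proof if one coefficient breaks, but not if two or more do. With the data-dependent prior that CP recommend, the inspector wins for every $\gamma$.

The general theory goes back to Wallace (1959), Pierce (1973) and Robinson (1979), and Müller and Norets (2016) developed it for econometrics. It shows that credible sets under proper priors are bet-proof. This covers $\gamma<1$, where the Quasi-posterior is the posterior under a $g$-prior [Zellner (1986)]. For $\gamma\ge1$ the corresponding prior is improper, and the known converses leave open whether some other prior, or sequence of priors, protects the set. Improper priors can be incoherent [Eaton and Freedman (2004)], including in change-point problems [Dawid, Stone and Zidek (1973)]. Recent frequentist studies of Bayesian change-point methods concern posterior concentration and limit laws [e.g., Shimizu (2022); Grønneberg, Hermansen and Hjort (2026)]. We know of no earlier necessary and sufficient condition for bet-proofness in this model.

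Our positive results approximate improper priors by finite ones, as in Blyth (1951). The role of dimension is analogous to its role in admissibility [Stein (1956); Brown (1971)], although here failure begins in dimension two. For the negative results we construct bets that win at all dates and magnitudes. We analyze them conditionally on the sufficient statistic for the magnitude, as in Worsley (1986) and Siegmund (1988).

Section 2 describes the model. Sections 3 and 4 give the finite-sample and asymptotic results for one break. Section 5 considers several breaks, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Model and the Assumptions

Consider
$$y_t=x_t'\beta+z_t'\delta\,\mathbf 1\{t>k\}+e_t,\qquad t=1,\dots,T,$$
where $z_t=D'x_t\in\mathbb R^q$ and the date $k$ belongs to a set $\mathcal K$ with at least two elements. In matrix form, $Y=X\beta+Z_k\delta+e$. Let $M=I-X(X'X)^{-1}X'$. Let $L_k$ be the column space of $MZ_k$, and let $P_k$ be the projection on it. Throughout, $0<\alpha<1/2$.

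**Assumption 2.1.** The regressors are non-random, and $X$ and each $MZ_k$ have full column rank. The errors are i.i.d. $\mathscr N(0,\sigma^2)$ with $\sigma^2$ known.

The LS criterion is $Q_T(k)=\|P_kY\|^2$, with maximizer $\hat k$. Put $\Lambda_k=Q_T(k)/(2\sigma^2)$. For $\gamma>0$, the Quasi-posterior is
$$p_T(k)\propto\pi_k\exp(\gamma\Lambda_k).$$
Equation (3.1) of CP is the case $\gamma=2\sigma^2$. The HQPD set $C$ is the smallest upper level set of $p_T$ with Quasi-posterior probability at least $1-\alpha$. We write $\varphi_k=\mathbf 1\{k\notin C\}$.

A prior is *fixed* if the probabilities $\pi_k$ are positive and non-random. It is *LS-centered* if
$$\pi_k\propto f\big(\sigma^{-2}\hat\delta'\hat\Omega\hat\delta\,(k-\hat k)\big),\qquad \hat\Omega=T^{-1}\textstyle\sum_tz_tz_t',$$
where $\hat\delta$ is the LS estimate and $f$ is a positive continuous density vanishing at infinity. With homogeneous regimes, Algorithm 1 of CP takes $f$ to be the density of Bai's (1997) limit law.

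**Definition 2.1.** A bet is a measurable function $b$ of the data with values in $[0,1]$. Its gain is
$$G(b;k,\beta,\delta)=\mathbb E_{k,\beta,\delta}[b\,(\varphi_k-\alpha)].$$
The bet *wins* if its gain is positive at every parameter value. The set $C$ is *bet-proof* if no bet wins.

This is the definition in CP, whose expected loss is $-G/(1-\alpha)$, with $(\beta,\delta)$ included in the parameter. The property does not by itself imply coverage of $1-\alpha$ at every parameter value.

## 3 Bet-Proofness in Finite Samples

Let $q=1$ and let $v_k$ be a unit vector spanning $L_k$. Define $\rho=\max_{j\ne k}|v_j'v_k|$.

**Theorem 3.1.** *Let Assumption 2.1 hold with $q=1$ and $\rho<1$.*

*(i) With a fixed prior, the HQPD set is bet-proof if and only if $\gamma\le2/(1+\rho)$.*

*(ii) With an LS-centered prior, it is not bet-proof for any $\gamma>0$.*

The critical value depends on neither $\alpha$ nor the prior.

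**Corollary 3.1.** *For a shift in mean with $\mathcal K=\{1,\dots,T-1\}$, the critical value is $1+1/T$ if $T$ is odd. If $T$ is even, it is $2/\big(1+\sqrt{(T-2)/(T+2)}\big)$.*

Hence, in the unit-variance model of Section 6 of CP, the weight $\exp(Q_T/2)$ gives a bet-proof set at every sample size, while $\exp(Q_T)$ never does. A winning bet wins for each $\delta$, so the failure persists when $\delta$ is known.

## 4 Asymptotic Results

### 4.1 The Limit Experiment

We use breaks of order $T^{-1/2}$, as in Elliott and Müller (2007), so that the magnitude remains unknown in the limit. One observes
$$B(\lambda)=B^0(\lambda)+(\lambda\wedge\lambda_0-\lambda\lambda_0)\,d,\qquad\lambda\in[0,1],$$
where $B^0$ is a $q$-dimensional Brownian bridge, $d\in\mathbb R^q$ and $\lambda_0\in\Gamma^0$.

We index dates by $t=\log(\lambda/(1-\lambda))$, and write $s$ and $\Gamma$ for the images of $\lambda_0$ and $\Gamma^0$. Put
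$$\xi_t=\frac{B(\lambda)}{\sqrt{\lambda(1-\lambda)}},\qquad\Lambda_t=\tfrac12\|\xi_t\|^2,\qquad\theta=\sqrt{\lambda_0(1-\lambda_0)}\,d.$$
Under the no-break law $\mathbb P_0$, the process $\xi$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-t'|/2}I_q$. The likelihood ratio is
$$d\mathbb P_{s,\theta}/d\mathbb P_0=\exp(\theta'\xi_s-\|\theta\|^2/2).\tag{4.1}$$

We allow mixtures over the smoothing parameter. The Quasi-posterior density with respect to $\lambda\in\Gamma^0$ is proportional to $\pi(\lambda)H(\Lambda_t)$, where
$$H(x)=\int e^{gx}\mu(dg).$$
The HQPD set is defined as before, and the gain is $G(b;s,\theta)=\mathbb E_{s,\theta}[b(\varphi_s-\alpha)]$. Let
$$h(x)=e^{-x}H(x),\qquad F(x)=x^{q/2-1}h(x).$$
Up to a constant, $F$ is $H$ times the no-break density of $\Lambda_t$.

**Assumption 4.1.** $\Gamma^0\subset(0,1)$ is a compact interval of positive length. A fixed prior $\pi$ is positive and twice continuously differentiable on a neighborhood of $\Gamma^0$.

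**Assumption 4.2.** $\mu$ is a probability measure on $(0,\infty)$ whose support has a finite maximum $\bar\gamma$. If $\bar\gamma=1$, then $\sup_{x>0}h(x)/h(2x)<\infty$.

Let $\hat s$ maximize $\Lambda$ on $\Gamma$, let $\hat\lambda$ be the corresponding fraction, and put $\hat\Lambda=\Lambda_{\hat s}$. The LS-centered prior is now $\pi(\lambda)\propto f(\|\hat d\|^2(\lambda-\hat\lambda))$, where $\|\hat d\|^2=2\hat\Lambda/(\hat\lambda(1-\hat\lambda))$.

### 4.2 A Necessary and Sufficient Condition

**Theorem 4.1.** *Under Assumptions 4.1–4.2, the HQPD set with a fixed prior is bet-proof if and only if*
$$\liminf_{x\to\infty}\;x^{q/2-1}e^{-x}H(x)=0.$$

**Corollary 4.1.** *For $H(x)=e^{\gamma x}$, the set is bet-proof if and only if $\gamma<1$, or $\gamma=1$ and $q=1$.*

As a second example, take $\mu(dg)=\varkappa(1-g)^{\varkappa-1}dg$ on $(0,1)$ with $\varkappa>0$, so that $h(x)\asymp x^{-\varkappa}$. The set is bet-proof exactly when $\varkappa>q/2-1$. The corresponding hyper-$g$ prior of Liang et al. (2008) is proper only when $\varkappa>q/2$.

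In the next theorem the inspector's profit persists for large breaks. Part (c) concerns the likelihood-ratio sets of Siegmund (1988) and Eo and Morley (2015).

**Theorem 4.2.** *Under Assumptions 4.1–4.2, let $C$ be one of the following:*

*(a) the HQPD set with a fixed prior and $\bar\gamma>1$;*

*(b) the HQPD set with an LS-centered prior and $H(x)=e^{\gamma x}$, for any $\gamma>0$;*

*(c) the set $\{t\in\Gamma:\Lambda_t\ge\hat\Lambda-\mathrm{cv}\}$, for any constant $\mathrm{cv}>0$.*

*For each nondegenerate compact interval $J$ in the interior of $\Gamma$, there is a winning bet such that $\liminf_{\|\theta\|\to\infty}G(b;s,\theta)>0$ for all $s$ in the interior of $J$.*

### 4.3 Discussion of the Results

At $\bar\gamma=1$ the set has correct coverage to first order for large breaks. The dimension enters through the next term.

**Proposition 4.1.** *Under Assumptions 4.1–4.2 with a fixed prior and $\bar\gamma=1$, there is a constant $c_\alpha>0$, depending only on $\alpha$, such that*
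$$\mathbb P_{s,\theta}(s\notin C\mid\Lambda_s=x)=\alpha+c_\alpha\frac{F'(x)}{F(x)}+O\big(x^{-2}(\log x)^K\big)$$
*for some $K$. This holds as $x\to\infty$, uniformly in $\theta$ and in $s$ in compact subsets of the interior of $\Gamma$.*

For $\gamma=1$ the correction is $c_\alpha(q-2)/(2x)$. It vanishes in the shrinkage limit used by CP, so their argument does not see it.

The expansion also suggests the form of Theorem 4.1. A stake $\omega(\hat\Lambda)$ earns approximately $c_\alpha(F\omega)'/F$, so the inspector wants $F\omega$ to increase. A bounded stake can achieve this exactly when $F$ stays away from zero. The proof must also deal with weak breaks and with dates near the trimming points, where the expansion does not apply.

The next result carries the classification back to the regression.

**Proposition 4.2.** *Let Assumptions 2.1 and 4.1–4.2 hold with a fixed prior. Suppose that $T^{-1}\sum_{t\le\lambda T}x_tx_t'\to\lambda\Sigma$ uniformly in $\lambda$, with $\Sigma$ and $\Omega=D'\Sigma D$ positive definite. Use $p_T(k)\propto\pi(k/T)H(\Lambda_k)$ on $\mathcal K=\{\lfloor T\lambda\rfloor:\lambda\in\Gamma^0\}$. There are bets $b_T$ with*
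$$\liminf_{T\to\infty}\ \inf_\beta\, G\big(b_T;\lfloor T\lambda_0\rfloor,\beta,\sigma(T\Omega)^{-1/2}d\big)>0\quad\text{for all }(\lambda_0,d)$$
*if and only if $\liminf_{x\to\infty}F(x)>0$.*

## 5 Models with Multiple Change-Points

With $m$ breaks, let $k=(k_1,\dots,k_m)$, and let $Z_k$ collect the $mq$ columns $z_t'\mathbf 1\{t>k_i\}$. The other definitions in Section 2 are unchanged.

**Theorem 5.1.** *Under Assumption 2.1, for any $m$ and $q$, there is a number $\gamma_0>1$, depending only on the regressors and $\mathcal K$, with the following property. If $\gamma\le\gamma_0$ and the prior is fixed, every set that always has Quasi-posterior probability at least $1-\alpha$ is bet-proof.*

This covers both joint and marginal HQPD sets. For $m=1$, $q\ge2$ and $\gamma=1$, the set is therefore bet-proof at each $T$, although a sequence of bets wins in the limit at every local parameter.

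## 6 Conclusions

For a single break, we have characterized the bet-proof HQPD sets in the limit experiment, and in finite samples when one coefficient changes. A fixed prior with any $\gamma<1$ is safe in every setting considered. The choice $\gamma=1$ is asymptotically safe only for one coefficient. Centering the prior at the LS estimate cannot be repaired by adjusting $\gamma$. We have not determined the finite-sample critical value for $mq\ge2$, or the asymptotic classification for several breaks.

## A Mathematical Appendix

### A.1 Additional Notation

The positive constants $K$ and $c$ may change between lines. In finite samples we set $\sigma=1$ and write $\mathbb E_0$ for expectation under $Y\sim\mathscr N(0,I_T)$.

Let $V(u)=W(u)-|u|/2$, where $W$ is a two-sided standard Wiener process. Its maximum $V^*$ and its maximizer $\hat u$ have exponential tails. Define
$$\Pi(du)=\frac{e^{V(u)}du}{\int e^V},\qquad\tau_uV=V(u+\cdot)-V(u),$$
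$$R^0=\Pi\{u:V(u)\le0\},\qquad\zeta=\mathbf 1\{R^0\le\alpha\}-\alpha.$$
A set of paths is *invariant* if it is preserved by every $\tau_u$ and by the reflection $u\mapsto-u$.

In the limit experiment, write $\pi(t)$ for $\pi(\lambda(t))$ and put $w(t)=\pi(t)\,d\lambda/dt$. Since $H$ is log-convex, $(\log H)'$ is nondecreasing. It starts at $g_0=\int g\,\mu(dg)>0$ and tends to $\bar\gamma$. If $\bar\gamma=1$, then $|h^{(j)}(x)|\le Kx^{-j}h(x/2)$, so Assumption 4.2 gives
$$|h^{(j)}(x)|\le Kx^{-j}h(x),\qquad j=1,2,\quad x>0.\tag{A.1}$$

By (4.1) and rotational symmetry, the law $\mathbb P^{s,x}$ of $\Lambda$ given $\Lambda_s=x$ does not depend on $\theta$. Under it, $\Lambda$ moves independently in the two directions from $s$, following
$$d\Lambda=(q/2-\Lambda)\,dt+\sqrt{2\Lambda}\,dW.$$
In each direction $\exp(\Lambda_t-q|t-s|/2)$ is a positive local martingale. Hence
$$\mathbb P^{s,x}\Big(\sup_{|t-s|\le|\Gamma|}\Lambda_t\ge z\Big)\le Ke^{x-z}.\tag{A.2}$$
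For a bet that depends only on $\Lambda$, put $\bar G(s,x)=\mathbb E^{s,x}[b(\varphi_s-\alpha)]$.

For $z>1$, let
$$U(z)=\log\int_1^ze^yy^{-q/2}dy,\qquad\kappa(z)=2zU'(z)^2.$$
Integration by parts and the identity $U''=U'(1-q/(2z)-U')$ give
$$U'=1-\frac q{2z}+O(z^{-2}),\qquad U''=O(z^{-2}),\qquad(\log\kappa)'=\frac1z+O(z^{-2}).\tag{A.3}$$

Statements under $\mathbb P^{s,x}$ refer to $x\to\infty$, uniformly for $s$ in a compact subset of the interior of $\Gamma$. Put $\varepsilon=1/\kappa(x)\sim1/(2x)$ and $N=(\log x)^2$. An event is *negligible* if its probability is $O(x^{-n})$ for every $n$. A quantity is $\tilde O(r)$ if, outside a negligible event, its absolute value is at most $Kr(\log x)^K$ with $K$ non-random.

### A.2 Preliminary Lemmas

**Lemma A.1.** *Consider the finite-sample model with any $m$ and $q$ and a fixed prior. Let $D_n\uparrow\mathbb R^T$ be bounded Borel sets. With $\mathsf e\sim\mathscr N(0,I_T)$, put*
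$$r_k(y)=\mathbb P\big(P_k(\gamma y+\sqrt\gamma\,\mathsf e)\in D_n\big).$$
*Suppose that, for all $j\ne k$,*
$$\mathbb E_0\big[e^{\gamma(\Lambda_j\wedge\Lambda_k)}|r_j(Y)-r_k(Y)|\big]\to0\quad\text{as }n\to\infty.\tag{A.4}$$
*Then every set that always has Quasi-posterior probability at least $1-\alpha$ is bet-proof.*

*Proof.* Choose $\beta$ so that the mean of $Y$ is $\nu=MZ_k\delta\in L_k$. Let $\mathfrak m_k(d\nu)=e^{\|\nu\|^2/2}\mathscr N(0,\gamma P_k)(d\nu)$. Completing the square gives
$$\sum_k\pi_k\int_{D_n}G\,d\mathfrak m_k=\mathbb E_0\Big[b\sum_k(\varphi_k-\alpha)\pi_ke^{\gamma\Lambda_k}r_k\Big].$$
Since $\sum_k(\varphi_k-\alpha)\pi_ke^{\gamma\Lambda_k}\le0$, replacing $r_k$ by $r_k-r_{\hat k}$ cannot decrease the right side. As $\Lambda_k\le\Lambda_{\hat k}$, the result is at most the sum of the terms in (A.4), which tends to zero. For a winning bet, the left side increases to a positive limit. ∎

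The next identity is the classical one for translation-invariant experiments [cf. Ibragimov and Has'minskii (1981); Gushchin, Kordzakhia and Novikov (2018)].

**Lemma A.2.** *If $\Phi(V)$ is nonnegative or integrable, then $\mathbb E\,\Phi(V)=\mathbb E\int\Phi(\tau_uV)\,\Pi(du)$.*

*Proof.* The Cameron–Martin formula gives $\mathbb E[e^{V(u)}\Psi(\tau_uV)]=\mathbb E\,\Psi(V)$. Take $\Psi(V)=\Phi(V)e^{V(-u)}/\int e^V$ and integrate over $u$. ∎

We next transform $\Lambda$ into $V$ exactly. If $\Lambda_s>1$, let $I$ be the component of $\{t\in\mathbb R:\Lambda_t>1\}$ that contains $s$. For $t\in I$, define
$$u(t)=\int_s^t\kappa(\Lambda_{t'})\,dt',\qquad V^s(u(t))=U(\Lambda_t)-U(\Lambda_s).$$
Write $t(u)$ for the inverse of $u(t)$. Starting from another $t\in I$ gives $V^t=\tau_{u(t)}V^s$.

**Lemma A.3.** *Under $\mathbb P^{s,x}$, the process $V^s$ has the law of $V$, and we denote it by $V$. The following hold outside a negligible event.*

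*(i) $|V|\le N$ on $[-N,N]$, $V(u)\le-|u|/4$ for $|u|\ge N$, and $V\ge-1$ on $[0,1/N]$.*

*(ii) Uniformly on the window $|u|\le N$,*
$$t(u)=s+\varepsilon u+\tilde O(\varepsilon^2),\qquad\Lambda_{t(u)}=x+V(u)/U'(x)+\tilde O(\varepsilon^2).$$

*(iii) $\Lambda_t\le x-N/5$ at all dates in $\Gamma$ outside the window. In particular, $\hat s=t(\hat u)$.*

*Proof.* Itô's formula gives $dU(\Lambda)=\sqrt\kappa\,dW-\frac12\kappa\,dt$ in each direction. By recurrence $\Lambda$ reaches $1$, where $U=-\infty$. The clock $u$ is therefore unbounded in both directions, and the Dambis–Dubins–Schwarz theorem identifies the law of $V^s$.

With probability $1-O(e^{-cN})$, we have $|W(u)|\le(N\vee|u|)/4$ for all $u$, and $|W|\le1/2$ on $[0,1/N]$. This gives (i). Then (A.3) gives (ii), and also (iii) on $I$. By the strong Markov property at the ends of $I$ and by (A.2), $\Lambda$ exceeds $x/2$ on $\Gamma\setminus I$ with probability $O(e^{-x/2})$. ∎

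**Lemma A.4.** *Let the prior be fixed, let $\bar\gamma=1$, and let $E$ be invariant with $\mathbb P(E)>0$. Then $\mathbb E[\mathbf 1_E\zeta]=0$ and $c_E:=\mathbb E[\mathbf 1_E\zeta V^*]>0$. Moreover,*
$$\mathbb P^{s,x}(\varphi_s-\alpha\ne\zeta)=\tilde O(\varepsilon),$$
$$\mathbb E^{s,x}[\mathbf 1_E(\varphi_s-\alpha)]=c_E(\log F)'(x)+\tilde O(\varepsilon^2).$$

*Proof.* Let $a_t=\log H(\Lambda_t)+\log\pi(t)$, and let $R_s$ be the Quasi-posterior probability of $\{t:a_t\le a_s\}$. The definition of $C$ gives
$$\mathbf 1\{R_s<\alpha\}\le\varphi_s\le\mathbf 1\{R_s\le\alpha\}.\tag{A.5}$$

*Step 1: approximating $R_s$.* By (A.1), (A.3) and Lemma A.3, on the window,
$$a_{t(u)}-a_s=\frac{(\log H)'(x)}{U'(x)}\,\{V(u)+\eta_1u\}+\tilde O(\varepsilon^2).$$
The Quasi-posterior density with respect to $u$ is proportional to $H(\Lambda_t)w(t)/\kappa(\Lambda_t)$, and hence to
$$\exp\{(1+\eta_0)V(u)+\eta_2u+\tilde O(\varepsilon^2)\}.$$
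Here $\eta_0,\eta_1,\eta_2$ are non-random and $O(\varepsilon)$. We may take $\eta_0=(\log F)'(x)$, because
$$\frac{(\log H)'(x)-1/x}{U'(x)}=1+(\log h)'(x)+\frac{q/2-1}x+O(x^{-2}).$$

Let $\Pi^\eta(du)\propto\exp\{(1+\eta_0)V(u)+\eta_2u\}du$ on $\mathbb R$, and put $R^\eta=\Pi^\eta\{u:V(u)+\eta_1u\le0\}$. By Lemma A.3(i), the normalizing integrals in $u$ are at least $c/N$. By (i), (iii) and $(\log H)'\ge g_0$, each of $\Pi$, $\Pi^\eta$ and the Quasi-posterior puts mass $O(\varepsilon^n)$ outside the window, for every $n$.

A Wiener process with drift at most $-1/4$ spends expected time at most $8\vartheta$ in $[-\vartheta,\vartheta]$, from any starting point. By the strong Markov property, this time exceeds $16n\vartheta$ with probability at most $2^{-n}$. So, for non-random $\vartheta$, the sets $\{|V(u)+\eta_1u|\le\vartheta\}$ and $\{|V(u)|\le\vartheta\}$ have length at most $N\vartheta$ outside a negligible event. For $\vartheta\le1$, the three densities are at most $KN$ on the parts of these sets within the window. It follows that
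$$R_s=R^\eta+\tilde O(\varepsilon^2),\qquad R^\eta=R^0+\tilde O(\varepsilon).\tag{A.6}$$

*Step 2: an exact identity.* Under $\Pi^\eta$, the variable $V(u)+\eta_1u$ has no atoms, and $R^\eta(\tau_uV)$ is its probability integral transform. Hence, for $\alpha'\in(0,1)$,
$$\int\big(\mathbf 1\{R^\eta(\tau_uV)\le\alpha'\}-\alpha'\big)\,e^{-\eta_0(V^*-V(u))-\eta_2(\hat u-u)}\,\Pi(du)=0.$$
Multiplying by $\mathbf 1_E$ and applying Lemma A.2 gives
$$\mathbb E\big[\mathbf 1_E\big(\mathbf 1\{R^\eta\le\alpha'\}-\alpha'\big)e^{-\eta_0V^*-\eta_2\hat u}\big]=0.\tag{A.7}$$
The case $\eta=0$ shows that $R^0$ is uniform and that $\mathbb E[\mathbf 1_E\zeta]=0$. Together with (A.5)–(A.6), uniformity proves the probability bound in the lemma.

*Step 3: expansion.* By (A.5)–(A.6), outside a negligible event $\varphi_s$ lies between the two indicators $\mathbf 1\{R^\eta\le\alpha\pm\vartheta\}$, for some non-random $\vartheta=\tilde O(\varepsilon^2)$. Each differs from $\mathbf 1\{R^0\le\alpha\}$ with probability $\tilde O(\varepsilon)$. Expanding the exponential in (A.7) at $\alpha'=\alpha\pm\vartheta$ therefore gives
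$$\mathbb E^{s,x}[\mathbf 1_E(\varphi_s-\alpha)]=\eta_0\,\mathbb E[\mathbf 1_E\zeta V^*]+\eta_2\,\mathbb E[\mathbf 1_E\zeta\hat u]+\tilde O(\varepsilon^2).$$
The term in $\eta_2$ vanishes by reflection.

Finally, let $v_\alpha$ be an $\alpha$-quantile of $V(u)$ under $\Pi$. Lemma A.2 gives
$$c_E=\mathbb E\Big[\mathbf 1_E\int(\mathbf 1\{V(u)\le v_\alpha\}-\alpha)(v_\alpha-V(u))\,\Pi(du)\Big]>0.\qquad∎$$

The inspector will bet on paths that have a narrow peak above a long plateau. Put $\bar V(v)=V(\hat u+v)-V^*$. For $\Delta,\ell\ge4$, let $E=E(\Delta,\ell)$ be the event that

- $\bar V(v)\ge-1$ for $|v|\le1/2$;
- $\bar V(v)\ge-\Delta-2$ for $|v|\le\ell$;
- $\bar V(v)\le-\Delta-(|v|-\ell)_+/4$ for $|v|\ge1$.

This event is invariant. It has positive probability, by the support theorem on $[-\ell-1,\ell+1]$ and because the drift $-1/2$ is steeper than $-1/4$. By Lemma A.2, the density of $\hat u$ given $E$ is the even function $\varpi(v)=\mathbb E[e^{\bar V(-v)}/\int e^{\bar V}\mid E]$. Therefore
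$$\varpi(v)\ge\frac{e^{-\Delta-2}}{2+4\ell e^{-\Delta}}\quad(|v|\le\ell),\qquad\varpi(v)\le\frac{e^{\Delta+2}}{2\ell}\quad(v\in\mathbb R).\tag{A.8}$$

Define the peak $\mathcal P=\{t(\hat u+v):\bar V(v)>1-\Delta\}$. On $E$ its points have $|v|<1$. We call $C$ *confined* if $C\subset\mathcal P$ on $E$, outside a negligible event.

**Lemma A.5.** *(i) With a fixed prior and $\bar\gamma\ge1$, there is $c_0=c_0(\alpha,\bar\gamma)>0$ such that $C$ is confined whenever $\ell\le c_0e^{\bar\gamma\Delta}$. If $\bar\gamma=1$, we then also have $\zeta=1-\alpha$ on $E\cap\{|\hat u|\ge1\}$.*

*(ii) The sets in Theorem 4.2(b)–(c) are confined for all large $\Delta$, whatever the value of $\ell$.*

*Proof.* (i) On the window, the Quasi-posterior density in $v$, relative to its value at $v=0$, is $\exp\{(\bar\gamma+o(1))\bar V(v)+o(1)\}$. The mass outside the window is $o(1)$. On $E$, the dates with $\bar V>2-\Delta$ therefore have probability at least $1-K\ell e^{-\bar\gamma\Delta}-o(1)$, where $K$ depends only on $\bar\gamma$. This exceeds $1-\alpha$ if $c_0$ is small.

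Each of these dates has a higher density than every date outside $\mathcal P$. Indeed, the prior varies by a factor $1+o(1)$ on the window, and Lemma A.3(iii) applies elsewhere. Hence $C\subset\mathcal P$. Similarly, if $\bar\gamma=1$, then on $E\cap\{|\hat u|\ge1\}$ we have $R^0\le K\ell e^{-\Delta}<\alpha$.

(ii) In case (b), consider the unnormalized density $f(\|\hat d\|^2(\lambda-\hat\lambda))e^{\gamma(\Lambda_t-\hat\Lambda)}$. At $t=t(\hat u+v)$ with $|v|\le1/2$, the argument of $f$ is $v+o(1)$. So on $E$ the total mass is at least $c\|\hat d\|^{-2}$, with $c$ independent of $\Delta$ and $\ell$.

Outside $\mathcal P$ the density is at most $\vartheta=e^{-\gamma(\Delta-2)}\sup f$. The set where it is at most $\vartheta$ has mass at most $\|\hat d\|^{-2}\int(f\wedge\vartheta)$. For large $\Delta$ this is less than a fraction $\alpha$ of the total, so $C\subset\mathcal P$. In case (c), take $\Delta>\mathrm{cv}+2$. ∎

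Fix $J=[t_-,t_+]$ in the interior of $\Gamma$. Let $\chi(t)=\big((t-t_-)(t_+-t)\big)_+^2$ and $\hat\varepsilon=1/\kappa(\hat\Lambda)$. Up to a constant factor, our bets have the form
$$b=\mathbf 1\Big\{\inf_{t\in C}a_t\ge a_*\Big\}\,\mathbf 1\{C\subset[\hat s-2\hat\varepsilon,\hat s+2\hat\varepsilon]\}\,\mathbf 1\{V^{\hat s}\in E\}\,\chi(\hat s)\,\omega(\hat\Lambda).\tag{A.9}$$
Here $a_t$ is either $\Lambda_t$ or $\log H(\Lambda_t)+\log\pi(t)$, the constant $a_*$ is large, and $\omega$ is positive and bounded for large arguments.

Call $(s,x)$ *exposed* if $\Lambda_s=x$ implies $a_s\ge a_*$, and $\operatorname{dist}(s,J)\le2\varepsilon$. Taking $a_*$ large makes $x$ uniformly large at exposed pairs.

**Lemma A.6.** *If $a_*$ is large and $\bar G>0$ at every exposed pair, then the bet (A.9) wins.*

*Proof.* The function $\kappa$ is eventually increasing. So if $b>0$ and $s\in C$, the pair $(s,\Lambda_s)$ is exposed. At unexposed pairs we therefore have $\bar G=(1-\alpha)\mathbb E^{s,x}b\ge0$. Thus $G\ge0$ everywhere, and $G>0$ for $s\in J$.

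If $G(b;s,\theta)=0$, then $(s,\Lambda_s)$ is almost surely unexposed and $\mathbb E_{s,\theta}b=0$. By (4.1), $b$ then vanishes almost surely under every parameter. This contradicts $G>0$ on $J$. ∎

Finally, put $\varsigma=\sqrt{\chi(s)}+\varepsilon$. Since $\sqrt\chi$ is Lipschitz, Lemma A.3 gives
$$\chi(\hat s)=\chi(s+\varepsilon\hat u)+\tilde O(\varepsilon^2\varsigma)=\chi(s)+\tilde O(\varepsilon\varsigma).\tag{A.10}$$

### A.3 Proofs of Results in Section 3

#### Proof of Theorem 3.1

Write $\xi_k=v_k'Y$.

*Sufficiency in (i).* In Lemma A.1, let $D_n$ be the ball of radius $n$. Then $r_k=r(|\xi_k|)$, where $r$ is decreasing on $[0,\infty)$ and tends to $1$ pointwise as $n\to\infty$.

Fix $j\ne k$ and put $\rho'=|v_j'v_k|\le\rho$. Let $z_1<z_2$ be the ordered values of $|\xi_j|$ and $|\xi_k|$. Their joint density under the no-break law is at most
$$K\exp\Big\{-\frac{z_1z_2}{1+\rho'}-\frac{(z_2-z_1)^2}2\Big\}.$$
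Since $\gamma\le2/(1+\rho')$, its product with $e^{\gamma z_1^2/2}$ is at most $Ke^{-z_2(z_2-z_1)/2}$. The integral of this bound over $0<z_1<z<z_2$ is at most $K(1\wedge z^{-2})$.

Now write $r(z_1)-r(z_2)=\int_{z_1}^{z_2}|r'|$. For every $z_0>0$, the expectation in (A.4) is at most
$$K\int_0^\infty|r'(z)|(1\wedge z^{-2})\,dz\le K\{1-r(z_0)+z_0^{-2}\}.$$
Let $n\to\infty$ and then $z_0\to\infty$.

*Necessity in (i).* Label two dates that attain $\rho$ as $1$ and $2$, and choose signs so that $v_1'v_2=\rho$. Put
$$a_k=\gamma\Lambda_k+\log\pi_k,\qquad c_*=\log\frac{1-\alpha}\alpha>0,\qquad\iota=\frac2{\gamma(1+\rho)}<1.$$
Choose $c_*<c_1<c_2<c_*/\iota$. Let $Y^\perp$ be the component of $MY$ orthogonal to $v_1$ and $v_2$. Define
$$b=\mathbf 1\{\|Y^\perp\|\le1,\ \ \xi_1,\xi_2>0,\ \ c_1\le|a_1-a_2|\le c_2,\ \ a_1\vee a_2\ge a_*\}.$$

As $a_*\to\infty$, uniformly on $\{b=1\}$ we have $\xi_1\to\infty$ and $MY=\xi_1(v_1+v_2)/(1+\rho)+O(1)$. Every other date then satisfies $|\xi_k|\le2\rho\,\xi_1/(1+\rho)+O(1)$, so its Quasi-posterior probability tends to zero. Because $c_1>c_*$, for large $a_*$ the set $C$ consists only of whichever of the dates $1,2$ has the larger $a_k$. The event $\{b=1\}$ has positive probability, so the gain is positive when the true date is neither $1$ nor $2$.

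Suppose the true date is $1$; the other case is symmetric. Given $\xi_1=z$, we have $\xi_2\sim\mathscr N(\rho z,1-\rho^2)$, independently of $Y^\perp$ and for all $(\beta,\delta)$. If $z\le0$ or $a_1<a_*$, the inspector cannot lose.

Otherwise $z$ is large and the last constraint in $b$ holds automatically. At $\xi_2=z+y$ with $y=O(1/z)$, the conditional log-density is a constant minus $zy/(1+\rho)$, up to $o(1)$. So, on $\{\xi_2>0\}$, the density of $A=a_1-a_2$ on $[-c_2,c_2]$ is proportional to $e^{\iota A/2}(1+o(1))$. A placed bet succeeds when $A<0$ and fails when $A>0$. The conditional odds of success are therefore at least
$$e^{-\iota c_2}(1+o(1))>e^{-c_*}=\frac\alpha{1-\alpha}.$$
The conditional gain is positive for all these $z$, so the bet wins.

*Part (ii).* Use the same bet with $a_k=\gamma\Lambda_k$ and $0<c_1<c_2<c_*/\iota$, where now $\iota$ may be any positive number. On $\{b=1\}$ we have $|\hat\delta|\to\infty$ as $a_*\to\infty$. Hence $\pi_k/\pi_{\hat k}\to0$ for $k\ne\hat k$, and $C=\{\hat k\}$. The rest of the argument is unchanged. ∎

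#### Proof of Corollary 3.1

For $j<k$, $(v_j'v_k)^2=j(T-k)/\{k(T-j)\}$. This is largest at $k=j+1$, where it equals $1-T/\{(j+1)(T-j)\}$. Maximizing over $j$ gives $\rho=(T-1)/(T+1)$ for odd $T$, and $\rho^2=(T-2)/(T+2)$ for even $T$. ∎

### A.4 Proofs of Results in Section 4

Proposition 4.1 is Lemma A.4 with $E$ equal to the whole path space. Corollary 4.1 follows from Theorem 4.1 with $F(x)=x^{q/2-1}e^{(\gamma-1)x}$.

#### Proof of Theorem 4.1

*Sufficiency.* If $\bar\gamma>1$, then $F\to\infty$. So we may assume $\bar\gamma\le1$. For real $n>1$, put $g_n=g\wedge(1-1/n)$ and
$$\mathfrak m_n(d\theta)=e^{\|\theta\|^2/2}\int\mathscr N(0,g_nI_q)(d\theta)\,\mu(dg),\qquad h_n(x)=\int e^{-(1-g_n)x}\mu(dg).$$
The measure $\mathfrak m_n$ is finite. With $r=h_n/h$, (4.1) gives
$$I_n:=\int_\Gamma\int G(b;t,\theta)\,\mathfrak m_n(d\theta)\,w(t)\,dt=\mathbb E_0\Big[b\int_\Gamma(\varphi_t-\alpha)H(\Lambda_t)r(\Lambda_t)w(t)\,dt\Big].$$
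If $b$ wins, Fatou's lemma gives $\liminf I_n>0$. On the other hand, $\int_\Gamma(\varphi_t-\alpha)H(\Lambda_t)w(t)\,dt\le0$. This settles the case $\bar\gamma<1$, where $r=1$ for large $n$.

Let $\bar\gamma=1$. Subtracting $r(\hat\Lambda)$ from $r(\Lambda_t)$ and using (A.2), we obtain
$$I_n\le\int_\Gamma\mathbb E_0\big[H(\Lambda_t)\,|r(\Lambda_t)-r(\hat\Lambda)|\big]w(t)\,dt\le K\int_0^\infty|r'(z)|\int_0^zF(x)e^{x-z}dx\,dz.$$
Since $H(x)\le H(z)e^{-g_0(z-x)}$ for $x\le z$, the inner integral is at most $KF(z)$. Thus $I_n\le K\int|r'|F$.

Let $\mu_n=\mu([1-1/n,1])$, which is at most $e\,h(n)$. Then $0\le h(z)-h_n(z)\le\mu_nz/n$ and $|h'-h_n'|\le\mu_n/n$. By (A.1), $h|r'|\le K\mu_n/n$, so $\int_0^n|r'|F\le KF(n)$.

For $z\ge n$, we have $h|r'|\le-h_n'+Kh_n/z$ and $h_n(z)\le h(n)e^{1-z/n}$. Integration by parts gives $\int_n^\infty|r'|F\le KF(n)$. Hence $I_n\le KF(n)$, and no bet wins if $\liminf F=0$.

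*Necessity.* Suppose $\liminf F>0$, which forces $\bar\gamma\ge1$. Theorem 4.2(a), proved below, covers $\bar\gamma>1$. For $\bar\gamma=1$, use (A.9) with
$$a_t=\log H(\Lambda_t)+\log\pi(t),\qquad\omega(z)=\frac{1-z^{-1/4}}{F(z)},\qquad\ell=c_0e^\Delta.$$
For large $z$, the function $\omega$ is bounded, and $\omega(z)\ge cz^{1-q/2}$. Also $(\log\omega)'=O(z^{-1})$ and $(\log\omega)''=O(z^{-2})$.

We first choose $\Delta$. Let
$$\psi(z)=\mathbb E\big[\zeta\,(\hat u-|z|)_+\mid E\big].$$
This function is continuous and decays exponentially. By (A.8), $\varpi\ge c/\ell$ on $[-\ell,\ell]$, with $c$ independent of $\Delta$. Lemma A.5(i) then shows that $\psi(z)\ge0$ for $|z|\ge1$, with strict inequality if also $|z|<\ell$. For $|z|\le1$,
$$\psi(z)\ge(1-\alpha)\,c\,\frac{(\ell-1)^2}{2\ell}-\alpha.$$
Fix $\Delta$ so large that the right side is positive.

Let $(s,x)$ be exposed. If $s\notin C$, then $\inf_Ca_t\ge a_s\ge a_*$. Deleting the first indicator in (A.9) can therefore only lower $\bar G$. Outside a negligible event, confinement shows that the product of the other two indicators is $\mathbf 1_E$. By Lemma A.3 and (A.10),
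$$\frac{\chi(\hat s)\omega(\hat\Lambda)}{\omega(x)}=\chi(s)+\Big\{\chi(s)(\log\omega)'(x)V^*+\chi(s+\varepsilon\hat u)-\chi(s)\Big\}+\tilde O(\varepsilon^2\varsigma).$$

Multiply by $\mathbf 1_E(\varphi_s-\alpha)$ and take expectations. Lemma A.4 evaluates the first term. The expression in braces is $\tilde O(\varepsilon\varsigma)$, so in that term we may replace $\varphi_s-\alpha$ by $\zeta$ at a cost of $\tilde O(\varepsilon^2\varsigma)$. This gives
$$\frac{\bar G(s,x)}{\omega(x)}\ge c_E\,\chi(s)\,(\log F\omega)'(x)+\mathbb E[\mathbf 1_E\,\zeta\,\chi(s+\varepsilon\hat u)]-\tilde O(\varepsilon^2\varsigma).\tag{A.11}$$
The first term on the right is at least $c\chi(s)\varepsilon^{5/4}$. For the second, recall that $\mathbb E[\mathbf 1_E\zeta]=\mathbb E[\mathbf 1_E\zeta\hat u]=0$. Since $\chi'$ is Lipschitz, Taylor's formula and reflection give
$$\mathbb E[\mathbf 1_E\,\zeta\,\chi(s+\varepsilon\hat u)]=\mathbb P(E)\,\varepsilon^2\int\chi''(s+\varepsilon z)\,\psi(z)\,dz.$$

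The function $\chi''$ is bounded and vanishes outside $J$. For some $d_0>0$, it is at least $|J|^2$ on the parts of $J$ within $2d_0$ of an endpoint. If $s$ is within $d_0$ of an endpoint, the last integral is thus at least $|J|^2\int_2^3\psi-o(1)$. The right side of (A.11) is then at least
$$c\{\chi(s)\varepsilon^{5/4}+\varepsilon^2\}-\tilde O\big(\varepsilon^2\sqrt{\chi(s)}+\varepsilon^3\big).$$
This is positive for small $\varepsilon$, because $\chi\varepsilon^{5/4}+\varepsilon^2\ge2\varepsilon^{13/8}\sqrt\chi$.

At the remaining exposed pairs, $\chi(s)\ge c$. The right side of (A.11) is then at least $c\varepsilon^{5/4}-\tilde O(\varepsilon^2)>0$. Lemma A.6 completes the proof. ∎

#### Proof of Theorem 4.2

By Lemma A.5, in each case we can make $C$ confined with $\ell e^{-\Delta}$ as large as we wish. Use (A.9) with $a_t=\Lambda_t$ and $\omega=1$, and let $(s,x)$ be exposed.

On $E\cap\{|\hat u|>3\}$, outside a negligible event, confinement gives $s\notin C$ and $\inf_C\Lambda>x\ge a_*$. All three indicators in (A.9) then equal one. By (A.10),
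$$\bar G(s,x)\ge\mathbb E\big[\mathbf 1_E(\mathbf 1\{|\hat u|>3\}-\alpha)\,\chi(s+\varepsilon\hat u)\big]-\tilde O(\varepsilon^2\varsigma).$$

If $|\hat u|\le3$, then $\chi(s+\varepsilon\hat u)\le K\varsigma^2$. By (A.8), this event has conditional probability at most $3e^{\Delta+2}/\ell$ given $E$. If $3<|\hat u|\le N$ and $\hat u$ points from $s$ toward the midpoint of $J$, then $\chi(s+\varepsilon\hat u)\ge c\varsigma^2$. By symmetry, this event has conditional probability at least $1/3$ when $\ell e^{-\Delta}$ and $x$ are large.

The constants $c$ and $K$ here depend only on $J$. Choose first $\ell e^{-\Delta}$ and then $a_*$ large. Since $\varepsilon\le\varsigma$, we obtain $\bar G\ge c'\varsigma^2$ at every exposed pair, for some $c'>0$. By Lemma A.6 the bet wins. For $s\in J$ its gain is at least $c'\chi(s)\,\mathbb P_{s,\theta}(\Lambda_s\ge a_*)$, and this probability tends to one as $\|\theta\|\to\infty$. ∎

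#### Proof of Proposition 4.2

We first show that $\mathbb P_0(R_s=\alpha)=0$, with $R_s$ and $a_t$ as in (A.5). Almost surely, $a_t-a_s$ has a constant strict sign on some rational closed interval $I\subset\Gamma\setminus\{s\}$. Given that sign and the path of $\xi$ outside $I$, the equation $R_s=\alpha$ determines $\int_IH(\Lambda_t)w(t)\,dt$. This integral is a strictly convex function of the first Karhunen–Loève coefficient of the Gaussian bridge on $I$. It therefore has no conditional atoms, which proves the claim. By Fubini's theorem, $\{t:a_t=a_s\}$ is also almost surely Lebesgue-null.

Put $B_T(\lambda)=(T\Omega)^{-1/2}Z_{\lfloor T\lambda\rfloor}'MY$. Under the no-break law, $B_T\Rightarrow B^0$, and uniformly on $\Gamma^0$,
$$\Lambda_{\lfloor T\lambda\rfloor}=\frac{\|B_T(\lambda)\|^2}{2\lambda(1-\lambda)}+o_{\mathbb P}(1).$$
By (A.5), its finite-sample analogue and the extended continuous mapping theorem, $\varphi_{\lfloor T\lambda_0\rfloor}$ converges to $\varphi_s$ jointly with $B_T$.

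With $\beta$ chosen as in Lemma A.1, the likelihood ratio is
$$\exp\{d'B_T(\lambda_0)-\lambda_0(1-\lambda_0)\|d\|^2/2+o(1)\},$$
and it is bounded in $L^2$. So whenever $(B_T,b_T)\Rightarrow(B^0,b^*)$ under the no-break law, the gain of $b_T$ converges to that of the limit bet $\mathbb E_0[b^*\mid B^0]$, for each $(\lambda_0,d)$.

Every sequence of bets has such a subsequence. A sequence with the stated property therefore yields a winning limit bet.

Conversely, suppose the limit bet $b$ wins. Choose continuous functionals $b^{(n)}$ with values in $[0,1]$ that converge to $b$ in $L^1(\mathbb P_0)$. Put $b_T=b^{(n_T)}(B_T)$, with $n_T\to\infty$ slowly enough that $(B_T,b_T)\Rightarrow(B^0,b(B^0))$. These bets depend only on $MY$, so their gains do not depend on $\beta$, and they have the stated property. Theorem 4.1 completes the proof. ∎

### A.5 Proof of Theorem 5.1

The spaces $L_k$ may now intersect. We truncate the prior with a norm that, near each intersection, depends only on the projection onto it.

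**Lemma A.7.** *Let $\mathcal L$ be a finite family of subspaces of $\mathbb R^T$ that contains $\mathbb R^T$ and is closed under intersection. There are a norm $\Phi$ and a number $\eta\in(0,1)$ such that $\Phi(\nu)=\Phi(P_L\nu)$ whenever $L\in\mathcal L$ and $\operatorname{dist}(\nu,L)\le\eta\|\nu\|$.*

*Proof.* Choose $K$ so that $\operatorname{dist}(\nu,L\cap L')^2\le K\operatorname{dist}(\nu,L')^2$ for all $L,L'\in\mathcal L$ and $\nu\in L$. Put $\epsilon_i=(K+2)^{-i-1}$ and
$$\Phi(\nu)^2=\max_{L'\in\mathcal L}\frac{\|P_{L'}\nu\|^2}{1-\epsilon_{\dim L'}}.$$

Let $\nu\in L$ be a unit vector. Suppose the maximum is attained at some $L'\not\subset L$ of dimension $i$. Since $\Phi(\nu)\ge1$, we have $\operatorname{dist}(\nu,L')^2\le\epsilon_i$. The term for $L\cap L'$ is then at least
$$\frac{1-K\epsilon_i}{1-\epsilon_{i-1}}>\frac1{1-\epsilon_i}\ge\Phi(\nu)^2,$$
which is a contradiction. So only subspaces of $L$ attain the maximum on the unit sphere of $L$. By compactness, the same holds on a conic neighborhood. For these subspaces, $P_{L'}\nu=P_{L'}P_L\nu$. ∎

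Apply the lemma to the family generated by $\mathbb R^T$ and the spaces $L_k$, and take $D_n=\{\Phi\le n\}$ in Lemma A.1. Fix $j\ne k$ and put $L=L_j\cap L_k$.

Suppose first that $\operatorname{dist}(y,L)\le\eta\|y\|/4$. If $\|\mathsf e\|\le\sqrt\gamma\,\eta\|y\|/4$, the projections of $\gamma y+\sqrt\gamma\,\mathsf e$ on $L_j$ and $L_k$ both lie within $\gamma\eta\|y\|/2$ of $L$, and both have length at least $\gamma\|y\|/2$. They have the same projection on $L$, and hence the same value of $\Phi$. Therefore
$$|r_j(y)-r_k(y)|\le\mathbb P\big(\|\mathsf e\|>\sqrt\gamma\,\eta\|y\|/4\big)\le2^{T/2}e^{-\gamma\eta^2\|y\|^2/64}.$$
If instead $\operatorname{dist}(y,L)\ge\eta\|y\|/4$, compactness gives $\Lambda_j\wedge\Lambda_k\le(1-c)\|y\|^2/2$.

In both cases the integrand in (A.4) is at most $K\exp\{\gamma(1-c)\|y\|^2/2\}$, where $c\in(0,1)$ depends only on the spaces $L_k$. The integrand tends to zero pointwise as $n\to\infty$. Dominated convergence gives (A.4) whenever $\gamma(1-c)<1$. Any $\gamma_0\in(1,1/(1-c))$ therefore has the stated property. ∎
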